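\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}

\title{\sc Fixed point and equilibrium theorems for large discontinuous games without measurable witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existence theorems for discontinuous games and economies with a measure space of agents ask that each agent have a well-behaved local response, a \emph{witness}, and that the witnesses vary measurably with the agent. We show that the second requirement can be dropped when the primitives are jointly measurable. Let the measure space be finite and separable, and let the action sets be integrably bounded, weakly compact, convex subsets of a separable Banach space. Then a nonempty convex valued correspondence with a measurable graph has a fixed point as soon as it has the continuous inclusion property for each agent separately. In the same setting Reny's theorem holds: every quasi-concave, better-reply secure game with measurable, integrably bounded payoffs has a Nash equilibrium. The proofs use Borel determinacy, and the usual tools cannot suffice: neither theorem is provable in Zermelo set theory with the axiom of choice.
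\end{abstract}

{\bf Keywords:} continuous inclusion property; better-reply security; large games; Bayesian games; Borel determinacy; axiom of replacement.

\section{Introduction}

Price competition, auctions and location problems lead to games with discontinuous payoffs. For finitely many players, Reny \cite{Reny} showed that continuity can be replaced by the ability of players to \emph{secure} payoffs against small changes in the play of others. His theorem has been refined by McLennan-Monteiro-Tourky \cite{MMT}, Carmona \cite{Carmona} and Barelli-Meneghel \cite{BM}, among others. Its counterpart for correspondences is the continuous inclusion property of He-Yannelis \cite{HY}. Each of these hypotheses asserts the existence of an auxiliary object, such as a securing action or a well-behaved sub-correspondence. We call such an object a \emph{witness}.

\medskip
With a continuum of agents, the witnesses of different agents have to be integrated. The literature therefore assumes that they can be chosen measurably. This assumption is part of the continuous security of Carmona-Podczeck \cite{CP}, and of the uniform payoff security that Carbonell-Nicolau and McLean \cite{CM} use for Bayesian games. It is isolated most clearly by Bhowmik-Yannelis \cite{BY}, who extend the Carath\'eodory-type selection theorem of Kim-Prikry-Yannelis \cite{KPY} to discontinuous correspondences. On an atomic measure space they need only a continuous inclusion property. On any other they need a \emph{strong} version, which imposes measurability and further restrictions on the witnesses.

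\medskip
Witnesses are not among the primitives of a model, and measurability of the primitives does not pass to them. Even for Borel data, it is consistent with the usual axioms of set theory (ZFC) that every agent has exactly one witness and that it depends non-measurably on the agent (Remark \ref{rem:L}). One is thus led to ask whether the hypotheses of the finite theory, imposed agent by agent, already give an equilibrium.

\medskip
The purpose of this paper is to prove that they do, for a finite separable measure space of agents with integrably bounded, weakly compact, convex action sets in a separable Banach space. Theorem \ref{thm:fixed} gives a fixed point for any convex valued correspondence with a measurable graph which has the continuous inclusion property at every profile, agent by agent. Theorem \ref{thm:reny} is Reny's theorem for games with measurable, integrably bounded, quasi-concave payoffs. Neither result assumes anything about the way witnesses depend on the agent.\footnote{The theorems of \cite{BY,CP} do not require jointly measurable primitives, so ours do not formally contain them. Example \ref{ex:CH} shows why we need that hypothesis.} We apply these results to exchange economies, and we remove the measurability of the securing strategies from the Bayesian existence theorem of \cite{CM}.

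\medskip
We do not select witnesses. We construct a measurable family of \emph{candidate} witnesses, which may be wrong at other profiles but are right at the fixed point that they themselves generate. The construction rests on Martin's theorem \cite{Martin} that Borel games are determined. Theorem \ref{thm:Z} shows that an unusual tool is needed. There is a model of Zermelo set theory with choice (ZC, that is, ZFC without the axiom of replacement) containing a zero-sum Borel game in which \emph{every} player has an action that wins with probability one against every profile. Both Theorem \ref{thm:fixed} and Theorem \ref{thm:reny} fail there. Hence no argument that can be carried out in ZC, as the standard selection and fixed point arguments can, will prove them.

\medskip
That Borel determinacy needs replacement is due to Friedman \cite{Friedman}, whose method we adapt. The closest result in spirit is that of Reimann-Slaman \cite{RS}. They use Borel determinacy to show that all but countably many reals are $n$-random for some atomless measure, and they prove that iterated power sets are needed for this. Set-theoretic questions about measurability in game theory also arise in Prikry-Sudderth \cite{PS} and Zoble \cite{Zoble}.

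\section{Preliminaries}\label{sec:pre}

{\bf 2.1 Notations and conventions:} We write $2^S$ for the power set of $S$ and $\N=\omega=\{0,1,\dots\}$. The Cantor space is $C=2^{\N}$. For a compact metric space $K$, we denote by $\mathscr K_0(K)$ the space of its nonempty closed subsets with the Hausdorff metric, and by $\mathscr M(K)$ the space of its Borel probability measures. Topological spaces carry their Borel $\sigma$-algebras. On a product, \emph{measurable} always refers to the product $\sigma$-algebra.

\medskip\noindent
{\bf 2.2 Definitions:} Throughout, $(T,\mathscr T,\mu)$ is a complete finite measure space which is \emph{separable}, in the sense that $L_1(\mu,\mathbb R)$ is separable. For a Polish space $A$ with a complete metric $d\le1$, let $L_0(\mu,A)$ be the space of equivalence classes of measurable functions $T\to A$. It is Polish under the metric $\rho(f,g)=\int d(f,g)\,d\mu$.

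Let $Y$ be a separable Banach space. We fix a correspondence $X:T\to2^Y$ which has a measurable graph, has nonempty, convex, weakly compact values, and is integrably bounded. The set of \emph{profiles} is
\[
L_X=\{x\in L_1(\mu,Y): x(t)\in X(t)\ \mu\text{-a.e.}\}.
\]
The sets $X(t)$ and $L_X$ carry their weak topologies. Then $L_X$ is nonempty, convex and compact \cite{DRS,Yannelis}. As $L_1(\mu,Y)$ is separable, $L_X$ is metrizable and its weak and norm Borel sets coincide.

A \emph{Kakutani map} from a metric space $V$ into $X(t)$ is a correspondence with nonempty convex values whose graph is a closed subset of $V\times X(t)$.

A set $P\subseteq\N^\N\times\N^\N$ defines a game in which players I and II alternately choose integers $a_0,m_0,a_1,m_1,\dots$, and I wins if $(a,m)\in P$. A strategy is a function from finite sequences of the opponent's moves to $\N$. The strategies form a Polish space $\Sigma$, which is a copy of $\N^\N$.

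\medskip
We use the measurable projection theorem, Aumann's measurable selection theorem, the Fan-Glicksberg fixed point theorem, and the universal measurability of coanalytic sets \cite[21.10]{Kechris}. We also need the following results.

\medskip\noindent
{\bf Borel Uniformization Theorem} \cite[18.18]{Kechris}{\bf :} If $P,Z$ are Polish spaces and $S\subseteq P\times Z$ is a Borel set with nonempty compact sections $S_p$, then $S$ contains the graph of a Borel function $P\to Z$.

\medskip\noindent
{\bf Borel Determinacy Theorem} \cite{Martin}{\bf :} In the game defined by a Borel set, one of the players has a winning strategy.

\medskip\noindent
{\bf Random real extensions} (\cite{Solovay}; see \cite[Chapters 25, 26]{Jech}){\bf :} Let a finite part of ZFC be given, and let $M$ be a countable transitive model of a sufficiently larger finite part. Let $\nu$ be a finite Borel measure on $C$ coded in $M$. For $\nu$-almost every $r$ there is a transitive model $M[r]\supseteq M\cup\{r\}$ of the given part, in which every element of $\N^\N$ equals $h(r)$ for some Borel function $h$ coded in $M$. Coanalytic ($\Pi^1_1$) statements are absolute for such models.

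\section{Continuous inclusion property}\label{sec:cip}

Let $\Psi:T\times L_X\to2^Y$ satisfy $\Psi(t,x)\subseteq X(t)$. A \emph{fixed point} of $\Psi$ is a profile $x$ with $x(t)\in\Psi(t,x)$ $\mu$-a.e. A \emph{Kakutani selection} of $\Psi(t,\cdot)$ is a Kakutani map $G$ from $L_X$ into $X(t)$ with $G(x)\subseteq\Psi(t,x)$ for all $x$.

\begin{definition}\label{def:cip}
The correspondence $\Psi$ has the \emph{agentwise continuous inclusion property} if, for almost every $t$ and every $z\in L_X$, there are an open neighbourhood $O$ of $z$ and a Kakutani map $F$ from $O$ into $X(t)$ such that $F(x)\subseteq\Psi(t,x)$ for all $x\in O$.
\end{definition}

For convex valued $\Psi$ this is the property of He-Yannelis \cite{HY}, applied to one agent at a time.

\begin{remark}\label{rem:glue}
If $\Psi$ is convex valued and has this property, then almost every $\Psi(t,\cdot)$ has a Kakutani selection. Indeed, cover $L_X$ by finitely many of the sets $O$, take a subordinate partition of unity $(\theta_i)$, and put $G(x)=\sum_{\theta_i(x)>0}\theta_i(x)F_i(x)$.
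\end{remark}

\begin{remark}
The witnesses of Bhowmik-Yannelis \cite{BY} are lower-semicontinuous. Their selection theorem covers three cases: $Y$ is finite-dimensional, $\Psi$ is closed valued, or the witnesses supply interior points. In each case, if $\Psi$ has nonempty convex values, Michael's theorems \cite{Michael} give a continuous selection of each $\Psi(t,\cdot)$. Thus their continuous inclusion property, without its strong form, then implies Definition \ref{def:cip}.
\end{remark}

We shall assume that $\Psi$ has a measurable graph. Measurability for each profile separately is not enough.

\begin{example}\label{ex:CH}
Assume the continuum hypothesis. Let $T=[0,1]$ with Lebesgue measure and $X(t)=[0,1]$. Enumerate the agents as $t_\alpha$ and representatives of the profiles as $x_\beta$, for $\alpha,\beta<\omega_1$. Put $\Psi(t_\alpha,x_\beta)=[0,1]\setminus\{x_\beta(t_\alpha)\}$ if $\beta\le\alpha$, and $\Psi(t_\alpha,x_\beta)=[0,1]$ otherwise. Each agent loses only countably many actions, so each $\Psi(t,\cdot)$ has a constant selection. For each $x$ we have $\Psi(t,x)=[0,1]\setminus\{x(t)\}$ for all but countably many $t$. So $\Psi(\cdot,x)$ has a measurable graph, and $\Psi$ has no fixed point.
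\end{example}

\section{The main lemmata}\label{sec:lem}

The first lemma allows us to evaluate an equivalence class of functions at a point.

\begin{lemma}\label{lem:eval}
For every nonempty Polish space $A$ there is a measurable map $e:T\times L_0(\mu,A)\to A$ such that $e(\cdot,f)=f$ $\mu$-a.e. for each $f$.
\end{lemma}

\begin{proof}
Fix measurable functions $g_0,g_1,\dots$ which are dense in $L_0(\mu,A)$. Let $m_n(f)$ be the least $m$ with $\rho(g_m,f)<2^{-n}$. Each $m_n$ is Borel, and $g_{m_n(f)}\to f$ almost everywhere because the distances are summable. Let $e(t,f)=\lim_n g_{m_n(f)}(t)$ where the limit exists, and a fixed point of $A$ elsewhere.
\end{proof}

The inclusion $L_X\to L_0(\mu,Y)$ is Borel, so we also have a measurable evaluation $e(t,x)$ of profiles. Replacing values outside $X(t)$ by those of a fixed measurable selection of $X$, we may assume that always $e(t,x)\in X(t)$.

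The next lemma is an instance of the argument of Solovay and Fenstad-Normann \cite{FN} for the measurability of provably $\Delta^1_2$ sets. It is our only use of Borel determinacy.

\begin{lemma}\label{lem:strategies}
Let $P\subseteq T\times\N^\N\times\N^\N$ be measurable, and let $W$ be the set of $t$ for which player I has a winning strategy in the game $P_t$. Then $W\in\mathscr T$, and there is a measurable map $t\mapsto\sigma_t$ from $W$ to $\Sigma$ such that $\sigma_t$ wins $P_t$ for I, for every $t\in W$.
\end{lemma}

\begin{proof}
The set $P$ belongs to a $\sigma$-algebra generated by countably many measurable rectangles. Hence there are a measurable $\kappa:T\to C$ and a Borel set $P'\subseteq C\times\N^\N\times\N^\N$ with $P_t=P'_{\kappa(t)}$ for all $t$. Put $\nu=\mu\circ\kappa^{-1}$.

By reflection, choose a countable transitive model $M$ of a large finite part of ZFC which contains codes for $P'$ and $\nu$. Let $h_0,h_1,\dots$ be the Borel functions $C\to\Sigma$ coded in $M$. For $\nu$-almost every $r$, the model $M[r]$ satisfies Borel determinacy. So in $M[r]$ some $h_n(r)$ is a winning strategy in $P'_r$ for one of the players. To be winning is a $\Pi^1_1$ property, so this strategy is really winning.

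Thus the countably many coanalytic sets
\[
\{r:h_n(r)\text{ wins }P'_r\text{ for I}\},\qquad \{r:h_n(r)\text{ wins }P'_r\text{ for II}\}
\]
cover $\nu$-almost all of $C$. They are $\nu$-measurable, so their preimages under $\kappa$ belong to $\mathscr T$ and cover $T$ up to a null set $N$. The two players cannot both have winning strategies. Hence $W\setminus N$ is the union of the preimages of the first kind, less $N$. On this set let $\sigma_t=h_n(\kappa(t))$ for the least $n$ that wins for I. On $W\cap N$ choose winning strategies arbitrarily. The completeness of $\mu$ finishes the proof.
\end{proof}

Next we parametrize all possible witnesses by one Polish space.

\begin{lemma}\label{lem:codes}
There are a compact metric space $A$ and a correspondence $\Gamma:T\times A\times L_X\to2^Y$ with a measurable graph such that, for each $t$, the correspondences $\Gamma(t,a,\cdot)$, $a\in A$, are exactly the Kakutani maps from $L_X$ into $X(t)$.
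\end{lemma}

\begin{proof}
Choose a measurable $\gamma:T\to[1,\infty)$ with $\|y\|\le\gamma(t)$ for all $t$ and all $y\in X(t)$. Choose a sequence $(y_n^*)$ in the unit ball of $Y^*$ which separates points. Put $Q=[-1,1]^\N$ and $\iota_t(y)=(\langle y_n^*,y\rangle/\gamma(t))_n$. Then $\iota_t$ is an affine homeomorphism of $X(t)$ onto a compact convex subset of $Q$. By the projection theorem, $t\mapsto\iota_t(X(t))\in\mathscr K_0(Q)$ is measurable.

Let $A=\mathscr K_0(L_X\times Q)$. Call $(t,a)$ \emph{admissible} if
\begin{itemize}
\item[(i)] $a$ projects onto $L_X$;
\item[(ii)] the projection of $a$ to $Q$ lies in $\iota_t(X(t))$; and
\item[(iii)] every section $a_x$ is convex.
\end{itemize}
Condition (i) is closed and (ii) is measurable. Condition (iii) fails exactly when, for some $n\ge1$, there are $(x,q),(x,q')\in a$ such that $(x,(q+q')/2)$ has distance at least $1/n$ from $a$. For each $n$ this is a closed condition on $a$, by compactness. So the admissible pairs form a measurable set. Put
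\[
\Gamma(t,a,x)=\begin{cases}\{y\in X(t):(x,\iota_t(y))\in a\},&\text{if $(t,a)$ is admissible;}\\ X(t),&\text{otherwise.}\end{cases}
\]
Each $\Gamma(t,a,\cdot)$ is a Kakutani map. A given Kakutani map $G$ is obtained from $a=\{(x,\iota_t(y)):y\in G(x)\}$.
\end{proof}

Finally, we need the classical fixed point theorem on $L_X$ with Borel dependence on a parameter.

\begin{lemma}\label{lem:borelfix}
Let $P$ be a Polish space. Let $G:T\times P\times L_X\to2^Y$ have a measurable graph, and let each $G(t,p,\cdot)$ be a Kakutani map into $X(t)$. Then there is a Borel map $p\mapsto x^p$ from $P$ to $L_X$ such that, for each $p$, $x^p(t)\in G(t,p,x^p)$ $\mu$-a.e.
\end{lemma}

\begin{proof}
Fix $p$ and let $\Phi(x)=\{y\in L_X:y(t)\in G(t,p,x)\ \mu\text{-a.e.}\}$. This set is convex, and it is nonempty by Aumann's theorem. Suppose that $x_n\to x$, $y_n\to y$ and $y_n\in\Phi(x_n)$. By Mazur's theorem, some convex combinations of the tails of $(y_n)$ converge to $y$ almost everywhere. For almost every $t$, all weak cluster points of $(y_n(t))$ lie in $G(t,p,x)$, and so
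\[
\langle y^*,y(t)\rangle\le\limsup_n\langle y^*,y_n(t)\rangle\le\max_{z\in G(t,p,x)}\langle y^*,z\rangle\quad\text{for all }y^*\in Y^*.
\]
Hence $y\in\Phi(x)$, and $\Phi$ has a closed graph. By the Fan-Glicksberg theorem its set $S_p$ of fixed points is nonempty, and it is compact. By Fubini's theorem, the set
\[
\{(p,x):x\in S_p\}=\big\{(p,x):\mu\{t:e(t,x)\notin G(t,p,x)\}=0\big\}
\]
is Borel. Apply the Borel Uniformization Theorem.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the principle that takes the place of a selection theorem. It involves neither continuity nor convexity. Let $A$ be a Polish space and $B\subseteq T\times A\times L_0(\mu,A)$. Call $a\in A$ \emph{safe} for agent $t$ if $(t,a,f)\in B$ for every $f$.

\begin{theorem}\label{thm:safe}
Let $B$ be measurable and let $a^0\in A$. Then there are a set $W\in\mathscr T$ and a measurable function $f:T\to A$ such that
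\begin{itemize}
\item[\rm(i)] every agent who has a safe element belongs to $W$;
\item[\rm(ii)] $(t,f(t),f)\in B$ for all $t\in W$; and
\item[\rm(iii)] $f(t)=a^0$ for all $t\notin W$.
\end{itemize}
\end{theorem}

\begin{proof}
There is a continuous surjection $\pi:\N^\N\to A$, and $f\mapsto\pi\circ f$ is continuous on $L_0(\mu,\N^\N)$. Pulling back $B$ and lifting $a^0$, we may assume that $A=\N^\N$. Fix a dense sequence $(g_m)$ in $L_0(\mu,A)$.

For each $t$, consider the game in which I produces $a\in\N^\N$ and II produces $m\in\N^\N$. Player II wins if $(g_{m_n})_n$ converges in $L_0(\mu,A)$ to some $g$ with $(t,a,g)\notin B$. Otherwise I wins. The set of $m$ for which $(g_{m_n})_n$ converges is Borel, and the limit is a Borel function of $m$. So Lemma \ref{lem:strategies} applies and yields $W$ and $(\sigma_t)_{t\in W}$. If $t$ has a safe element, then I wins by playing its coordinates. This gives (i). For $t\notin W$, let $\sigma_t$ be the strategy which plays the coordinates of $a^0$.

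We now let II use one sequence of moves against all agents, and make it describe their own replies. Suppose that $m_0,\dots,m_{n-1}$ have been chosen. Put
\[
f_n(t)=\sigma_t(m_0,\dots,m_{n-1}),
\]
which is a measurable function of $t$. Then choose $m_n$ such that
\[
\rho\big(g_{m_n},(f_0,\dots,f_n,0,0,\dots)\big)<2^{-n}.
\]
Let $f=(f_0,f_1,\dots)$. Its truncations converge to it pointwise, so $g_{m_n}\to f$. For $t\in W$, the pair $(f(t),m)$ is a play according to $\sigma_t$, and is therefore won by I. This means that $(t,f(t),f)\in B$, which is (ii). Condition (iii) holds by construction.
\end{proof}

\begin{remark}\label{rem:L}
The elements $f(t)$ need not be safe, and one cannot prove in ZFC that they may be taken safe. Under the axiom of constructibility there is a non-measurable function $c:[0,1]\to\N^\N$ with a coanalytic graph; one obtains it from a non-measurable $\Delta^1_2$ set and Kond\^o's uniformization theorem \cite[Chapter 25]{Jech}. Since $L_0(\mu,\N^\N)$ is an uncountable Polish space, the complement of this graph is the projection of a Borel subset of $[0,1]\times\N^\N\times L_0(\mu,\N^\N)$. If $B$ is the complement of that subset, then $c(t)$ is the only safe element for $t$. On the other hand, if all $\boldsymbol\Sigma^1_2$ sets are measurable, Kond\^o's theorem does select safe elements measurably. Theorem \ref{thm:safe} needs no such additional axiom.
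\end{remark}

We apply Theorem \ref{thm:safe} with witnesses as the elements of $A$. In order to treat Reny's theorem as well, we allow finitely many correspondences, each of which may have a witness for only some of the agents.

\begin{theorem}\label{thm:family}
Let $\Psi_1,\dots,\Psi_k:T\times L_X\to2^Y$ have measurable graphs and satisfy $\Psi_j(t,x)\subseteq X(t)$. Let $T_j$ be the (possibly non-measurable) set of $t$ for which $\Psi_j(t,\cdot)$ has a Kakutani selection. For each nonempty $J\subseteq\{1,\dots,k\}$, let $(\lambda^J_j)_{j\in J}$ be nonnegative continuous functions on $L_X$ with sum one.

Then there are $x,y_1,\dots,y_k\in L_X$ and measurable sets $W_j\supseteq T_j$ such that, for almost every $t$ and with $J(t)=\{j:t\in W_j\}$,
\begin{itemize}
\item[\rm(A)] $y_j(t)\in\Psi_j(t,x)$ for all $j\in J(t)$; and
\item[\rm(B)] $x(t)=\sum_{j\in J(t)}\lambda_j^{J(t)}(x)\,y_j(t)$ if $J(t)\neq\emptyset$.
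\end{itemize}
\end{theorem}

\begin{proof}
Take $A$ and $\Gamma$ from Lemma \ref{lem:codes}. Form $A^*$ by adding an isolated point $*$ to $A$, and put $\Gamma(t,*,x)=X(t)$. We think of $*$ as declining to offer a witness. Let $P=L_0(\mu,A^*)^k$. For $f=(f_1,\dots,f_k)\in P$, let $J(t,f)=\{j:e(t,f_j)\ne*\}$.

\medskip\noindent
{\bf Step 1.} {\it A fixed point for every family of candidates.} For $(x,y_1,\dots,y_k)\in(L_X)^{k+1}$, let $G(t,f,x,y_1,\dots,y_k)$ be the set of all $(z_0,\dots,z_k)\in X(t)^{k+1}$ such that
\[
z_j\in\Gamma(t,e(t,f_j),x)\ \ (1\le j\le k),\qquad z_0=\sum_{j\in J}\lambda^J_j(x)z_j\ \text{ if }J=J(t,f)\ne\emptyset.
\]
Then $G$ has a measurable graph, and each $G(t,f,\cdot)$ is a Kakutani map into $X(t)^{k+1}$. Lemma \ref{lem:borelfix}, applied to $X^{k+1}$, gives a Borel map $f\mapsto(x^f,y^f_1,\dots,y^f_k)$ whose value at $f$ is a fixed point of $G(\cdot,f,\cdot)$.

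\medskip\noindent
{\bf Step 2.} {\it Candidates which are right at their own fixed point.} Give $T\times\{1,\dots,k\}$ the product of $\mu$ and the counting measure. The space of $A^*$-valued measurable functions on it is $P$. Let $B$ be the set of all $((t,j),a,f)$ such that $a\ne*$ and
\begin{equation}\label{eq:test}
e(t,y^f_j)\in\Gamma(t,a,x^f)\quad\Longrightarrow\quad e(t,y^f_j)\in\Psi_j(t,x^f).
\end{equation}
This set is measurable. If $t\in T_j$, choose $a\in A$ such that $\Gamma(t,a,\cdot)$ is a Kakutani selection of $\Psi_j(t,\cdot)$. Then $a$ is safe for $(t,j)$.

Apply Theorem \ref{thm:safe} with $a^0=*$ to obtain $W$ and $f$. Put $W_j=\{t:(t,j)\in W\}$, $x=x^f$ and $y_j=y_j^f$. Then $W_j\supseteq T_j$, and $f_j(t)\neq*$ exactly when $t\in W_j$. So $J(t,f)=J(t)$ almost everywhere, and Step 1 gives (B). Step 1 also gives $y_j(t)\in\Gamma(t,f_j(t),x)$ almost everywhere. For $t\in W_j$, the implication \eqref{eq:test} holds with $a=f_j(t)$. This gives (A).
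\end{proof}

\begin{theorem}\label{thm:fixed}
Let $\Psi:T\times L_X\to2^Y$ have a measurable graph and satisfy $\Psi(t,x)\subseteq X(t)$. If $\Psi(t,\cdot)$ has a Kakutani selection for almost every $t$, then $\Psi$ has a fixed point. In particular, this holds if $\Psi$ is convex valued and has the agentwise continuous inclusion property.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:family} with $k=1$. The set $W_1$ has full measure, so $x(t)=y_1(t)\in\Psi(t,x)$ $\mu$-a.e. The last assertion follows from Remark \ref{rem:glue}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Large games and better-reply security}

A \emph{large game} is given by $(T,\mathscr T,\mu)$ and $X$ as in Section \ref{sec:pre}, together with a measurable function $u:T\times Y\times L_X\to\mathbb R$. We require that $|u(t,y,x)|\le\bar u(t)$ for all $y\in X(t)$ and all $x$, where $\bar u:T\to\mathbb R$ is integrable. The number $u(t,y,x)$ is the payoff of player $t$ from the action $y$ against the profile $x$. The game is \emph{quasi-concave} if each $u(t,\cdot,x)$ is quasi-concave on $X(t)$. A profile $x$ is a \emph{Nash equilibrium} if, for almost every $t$, the action $x(t)$ maximizes $u(t,\cdot,x)$ on $X(t)$.

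\begin{definition}
Player $t$ can \emph{secure} $c\in\mathbb R$ at $x$ if there are an open neighbourhood $O$ of $x$ and a Kakutani map $F$ from $O$ into $X(t)$ such that $u(t,y,x')\ge c$ for all $x'\in O$ and $y\in F(x')$. The game is \emph{better-reply secure} if, whenever $x_k\to x$ in $L_X$ and $x$ is not a Nash equilibrium, the players who can secure at $x$ strictly more than $\liminf_k u(t,x_k(t),x_k)$ do not form a null set.
\end{definition}

This set of players need not be measurable. For finitely many players and constant single-valued $F$, the definition is that of Reny \cite{Reny}. Securing by correspondences is as in \cite{BM,Carmona}. The approximation by continuous functions in the proof below follows \cite{Reny,Carmona}.

\begin{theorem}\label{thm:reny}
Every quasi-concave, better-reply secure large game has a Nash equilibrium.
\end{theorem}

\begin{proof}
Let $\varphi_1,\varphi_2,\dots$ be uniformly dense in the space of continuous real functions on $L_X$. Put
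\[
\Psi_j(t,x)=\{y\in X(t):u(t,y,x)\ge\varphi_j(x)\},
\]
and define $T_j$ as in Theorem \ref{thm:family}. Fix $k$. For nonempty $J\subseteq\{1,\dots,k\}$, let the weights $\lambda_j^J(x)$, $j\in J$, be proportional to
\[
\max\Big\{0,\ \varphi_j(x)-\max_{i\in J}\varphi_i(x)+\tfrac1k\Big\}.
\]
Let $x_k$ be the profile $x$ given by Theorem \ref{thm:family}. For almost every $t$ with $J(t)\ne\emptyset$, the action $x_k(t)$ is a convex combination of actions whose payoffs against $x_k$ are at least $\max_{i\in J(t)}\varphi_i(x_k)-1/k$. By quasi-concavity, there is one null set $N$ such that
\begin{equation}\label{eq:approx}
u(t,x_k(t),x_k)\ge\varphi_j(x_k)-\tfrac1k\quad\text{whenever }j\le k\text{ and }t\in T_j\setminus N.
\end{equation}
Pass to a subsequence along which $x_k\to x$, and let $w(t)=\liminf u(t,x_k(t),x_k)$ along it. By \eqref{eq:approx}, $w(t)\ge\varphi_j(x)$ for all $j$ and all $t\in T_j\setminus N$.

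Suppose that a player $t\notin N$ secures $c$ at $x$ by means of $O$ and $F$. Let $\varepsilon>0$. By Urysohn's lemma, there is a continuous $\varphi\le c-\varepsilon$ with $\varphi(x)=c-\varepsilon$ and $\varphi\le-\bar u(t)-\varepsilon$ outside $O$. Choose $\varphi_j$ within $\varepsilon$ of $\varphi$. Extend $F$ by the value $X(t)$ outside $O$. Since $O$ is open, the extension has a closed graph, and it is a Kakutani selection of $\Psi_j(t,\cdot)$. Hence $t\in T_j$ and $w(t)\ge\varphi_j(x)\ge c-2\varepsilon$.

Thus no player outside $N$ can secure more than $w(t)$ at $x$. By better-reply security, $x$ is a Nash equilibrium.
\end{proof}

Player $t$ is \emph{payoff secure} if, for all $x\in L_X$, $y\in X(t)$ and $\varepsilon>0$, this player can secure $u(t,y,x)-\varepsilon$ at $x$. The \emph{total payoff} is $U(x)=\int u(t,x(t),x)\,d\mu(t)$.

\begin{corollary}\label{cor:reny}
A quasi-concave large game in which almost every player is payoff secure and $U$ is upper-semicontinuous has a Nash equilibrium.
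\end{corollary}

\begin{proof}
We verify better-reply security. Let $x_k\to x$ and $w(t)=\liminf_ku(t,x_k(t),x_k)$. Suppose that only a null set of players can secure more than $w(t)$ at $x$. By payoff security,
\[
w(t)\ge\sup_{y\in X(t)}u(t,y,x)\ge u(t,x(t),x)\quad\mu\text{-a.e.}
\]
By Fatou's lemma, $\int w\,d\mu\le\liminf_kU(x_k)\le U(x)$. So both inequalities are equalities almost everywhere, and $x$ is a Nash equilibrium.
\end{proof}

\begin{remark}\label{rem:mixed}
Let $K$ be a compact metric space, and let $(h_n)$ be dense in the unit ball of the continuous functions on $K$. The map $\nu\mapsto(2^{-n}\int h_n\,d\nu)_n$ identifies $\mathscr M(K)$ with a compact convex subset of $\ell_2$. With $X(t)=\mathscr M(K)$, the space $L_X$ is the space of transition probabilities from $T$ to $K$ with its usual weak topology. Expected payoffs are affine in one's own mixed action. So for mixed extensions, the above results need no convexity assumption.
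\end{remark}

\subsection{Bayesian games}

Consider players $i=1,\dots,n$ with arbitrary probability spaces of types $(T_i,\mathscr T_i,\mu_i)$ and compact metric action spaces $K_i$. The payoffs $v_i(\mathbf t,a)$ are bounded measurable functions on $\prod_jT_j\times\prod_jK_j$. The common prior has marginals $\mu_i$ and a density $q$ with respect to $\bigotimes_j\mu_j$. A \emph{behavioural strategy} of player $i$ is a transition probability from $T_i$ to $K_i$.

\begin{theorem}\label{thm:bayes}
Suppose that
\begin{enumerate}
\item $\sum_iv_i(\mathbf t,\cdot)$ is upper-semicontinuous for every $\mathbf t$; and
\item for all $i$, $t_i\in T_i$, $a_i\in K_i$ and $\varepsilon>0$ there is $a_i'\in K_i$ such that, for all $t_{-i}$ and $a_{-i}$, we have $v_i(\mathbf t,a_i',b)\ge v_i(\mathbf t,a_i,a_{-i})-\varepsilon$ for all $b$ in some neighbourhood of $a_{-i}$.
\end{enumerate}
Then there is a Bayesian Nash equilibrium in behavioural strategies.
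\end{theorem}

Assumption 2 is the uniform payoff security of Monteiro-Page \cite{MP}, imposed type by type. Carbonell-Nicolau and McLean \cite{CM} obtain the conclusion when, for each measurable choice of $a_i$ as a function of $t_i$, the action $a_i'$ can be chosen measurably too.

\begin{proof}
Shrink each $\mathscr T_i$ to a countably generated $\sigma$-algebra for which $q$ and the payoffs remain measurable, and then complete it. Let $T$ be the disjoint union of the $T_i$, and let $X(t_i)=\mathscr M(K_i)$. Define
\[
u(t_i,y,x)=\int\!\!\int v_i(\mathbf t,a)\ \Big(y\otimes\bigotimes_{j\ne i}x(t_j)\Big)(da)\ q(\mathbf t)\,d\mu_{-i}(t_{-i}).
\]
On the null set of types with $\int q\,d\mu_{-i}\ne1$, put $u=0$ instead. This function is bounded and affine in $y$. It is measurable by Lemma \ref{lem:eval} and Fubini's theorem.

We use the following fact from Balder \cite[Section 2]{Balder}. Let $h$ be a measurable function of types and actions which is lower-semicontinuous in the actions, with $|h|$ dominated by an integrable function of the types. Then its integral against the product of the $\mu_j$ and the behavioural strategies is lower-semicontinuous in those strategies. Taking $h=-q\sum_iv_i$ shows that $U$ is upper-semicontinuous.

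Now fix a type $t_i$ outside the above null set, and fix $x$, $y$ and $\varepsilon$. Choose $a_i$ with $u(t_i,\delta_{a_i},x)\ge u(t_i,y,x)$, and take $a_i'$ from Assumption 2. Let $h(t_{-i},\cdot)$ be the lower-semicontinuous envelope of $v_i(\mathbf t,a_i',\cdot)$. By the projection theorem, $h$ is jointly measurable once $\mu_{-i}$ is completed. Moreover,
\[
v_i(\mathbf t,a_i,b)-\varepsilon\le h(t_{-i},b)\le v_i(\mathbf t,a_i',b).
\]
The fact above, applied to $q(t_i,\cdot)h$ and the players $j\neq i$, gives $u(t_i,\delta_{a_i'},x')\ge u(t_i,y,x)-2\varepsilon$ for all $x'$ near $x$. So $t_i$ is payoff secure. By Corollary \ref{cor:reny}, there is a profile at which almost every type of every player uses a best reply. This is a Bayesian Nash equilibrium.
\end{proof}

\subsection{Large exchange economies}

Let $Y=\mathbb R^\ell$, let $X(t)$ be the consumption set of agent $t$, and let $w\in L_1(\mu,\mathbb R^\ell)$ be the endowment. Denote the price simplex by $\Delta$. The demand of agent $t$ is a set
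\[
D(t,x,p)\subseteq\{y\in X(t):p\cdot y\le p\cdot w(t)\}.
\]
It may come from discontinuous, non-ordered preferences which depend on prices and on the whole allocation $x$.

\begin{corollary}
Let $X$ be as in Section \ref{sec:pre}. Suppose that $D$ has a measurable graph and that, for almost every $t$, $D(t,\cdot,\cdot)$ contains a Kakutani map from $L_X\times\Delta$ into $X(t)$. Then there is a free-disposal competitive equilibrium, that is, a pair $(x,p)$ with $x(t)\in D(t,x,p)$ $\mu$-a.e. and $\int x\,d\mu\le\int w\,d\mu$.
\end{corollary}

\begin{proof}
Add to $T$ an atom with action set $\Delta$. Let its correspondence consist of the maximizers of $p'\mapsto p'\cdot\int(x-w)\,d\mu$; this is a Kakutani map. Theorem \ref{thm:fixed} gives a fixed point $(x,p)$. For every $p'\in\Delta$ we have $p'\cdot\int(x-w)\,d\mu\le p\cdot\int(x-w)\,d\mu\le0$.
\end{proof}

\section{The role of the axiom of replacement}\label{sec:Z}

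The axioms of ZC are extensionality, pairing, union, power set, infinity, separation, foundation and choice. We continue to argue in ZFC.

\begin{theorem}\label{thm:Z}
There is a transitive model of ZC in which the following holds.
\begin{itemize}
\item[\rm(Z)] There is a Borel function $b:(C\times C)^2\to\{-1,0,1\}$, with $b(p,p')=-b(p',p)$, such that every $t\in C$ has some $a_t\in C$ and some countable $N_t\subseteq C$ for which
\[
b\big((t,a_t),(t',a')\big)=1\quad\text{for all }t'\notin N_t\text{ and all }a'\in C.
\]
\end{itemize}
Theorems \ref{thm:safe}, \ref{thm:fixed} and \ref{thm:reny} and Corollary \ref{cor:reny} are false in this model, and hence are not provable in ZC.
\end{theorem}

Statement (Z) is a Borel form of Sierpi\'nski's ordering of the continuum, in which each point precedes all but countably many others. Each player submits a certificate of his place in a well-ordering, and a Borel referee decides between two certificates. As in Friedman \cite{Friedman}, the model and the certificates come from a hierarchy of definable sets of bounded rank. We give a self-contained version.

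Let $R_0=\omega$, $R_{k+1}=2^{R_k}$ and $R=\bigcup_kR_k$. The sets $R_k$ are transitive and increasing. Consider a linear order whose elements $i$, called \emph{positions}, carry \emph{labels} $r_i\in R$. Write $j\mathrel{E}j'$ if $r_j\in r_{j'}$, and let $S_i$ be the structure $(\{j:j<i\},<,E)$. Fix an effective enumeration of the first-order formulas in $<$ and $E$, so that the theory ${\rm Th}(S_i)$ is a subset of $\omega$.

\begin{definition}
Such a labelled order is a \emph{tower} if the following hold.
\begin{itemize}
\item[(T1)] It begins with a copy of $\omega$, whose $n$th position has label $n$. Call all other positions \emph{infinite}. Each infinite position is reached in finitely many successor steps (possibly none) from a \emph{limit} position, that is, an infinite position with no immediate predecessor.
\item[(T2)] If $i$ is infinite and not a limit, then $r_i={\rm Th}(S_i)$.
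\item[(T3)] If $i$ is a limit, then $r_i=\{r_j:j<i,\ S_i\models\phi(j)\}$, where $\phi$ is the first formula without parameters for which this set belongs to $R$ and differs from all earlier labels.
\end{itemize}
A \emph{code} of a countable tower is an element of $C$ which encodes a copy, with domain $\omega$, of its relations $<$ and $E$.
\end{definition}

Every element of a label is an earlier label. Thus $E$ determines the labels, and two positions have equal labels exactly when they have the same $E$-predecessors. For infinite $i$, the first $\omega$ positions are definable in $S_i$, both individually and as a set. By induction on $k$, the property $r_j\in R_k$ is therefore expressed in $S_i$ by a formula depending only on $k$. A set belongs to $R$ exactly when it is a subset of some $R_k$. Consequently:
\begin{itemize}
\item[($*$)] For infinite $i$, ${\rm Th}(S_i)$ determines which of (T2) and (T3) applies, which formula is used in (T3), and whether $r_i\subseteq\omega$. If $r_i\subseteq\omega$, it determines $r_i$.
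\end{itemize}

\begin{lemma}\label{lem:model}
There is a transitive model $H$ of ZC such that every $t\in C\cap H$ is a label of a well-ordered tower which has a code in $H$.
\end{lemma}

\begin{proof}
Define labels $r_\alpha$ on the ordinals by (T1)--(T3) for as long as possible. Each limit stage adds a new element of the set $R$. So the construction stops at a limit ordinal $\beta$ at which no formula qualifies in (T3). Let $H=\{r_\alpha:\alpha<\beta\}$, a transitive set.

\medskip\noindent
{\bf Step 1.} {\it $H$ is a model of ZC.} We claim that if $y=\{r_\xi:S_\beta\models\phi(\xi,\bar p)\}$ is a subset of some $R_k$, where $\bar p$ is a tuple of parameters, then $y\in H$. Suppose not. For these $\phi$ and $k$, it is a first-order property of $\bar p$ that it defines a subset of $R_k$ which is not a label. The lexicographically least such tuple is definable. So some formula without parameters qualifies in (T3) at $\beta$, a contradiction.

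Formulas about $(H,\in)$ translate into formulas about $S_\beta$. The claim therefore gives infinity, pairing, union and separation. It gives power set, because $\{y\in H:y\subseteq z\}\subseteq R_{k+1}$ when $z\in R_k$. It gives choice: from each member of a disjoint family of nonempty sets, take the element that occurs first as a label. Extensionality and foundation follow from transitivity.

\medskip\noindent
{\bf Step 2.} {\it Condensation.} Let $\omega\le\alpha<\beta$, and let $D$ be the set of positions definable without parameters in $S_\alpha$. Since $<$ is a well-ordering, $D$ is an elementary substructure of $S_\alpha$. It contains $\omega$. Let $\pi:\bar\alpha\to D$ be its increasing enumeration. We show that $\pi$ is an isomorphism from $S_{\bar\alpha}$ onto $D$.

By elementarity, $\{r_\zeta:\zeta\in D\}$ is extensional. Let $c$ be its transitive collapse, which fixes subsets of $\omega$. It suffices to prove $c(r_{\pi(\eta)})=r_\eta$ by induction on $\eta<\bar\alpha$. This is clear for finite $\eta$. For infinite $\eta$, the induction hypothesis shows that $\pi$ maps $S_\eta$ isomorphically onto $D\cap\pi(\eta)$. The latter is elementary in $S_{\pi(\eta)}$, because $\pi(\eta)\in D$. By ($*$), the same rule applies at $\eta$ and at $\pi(\eta)$.

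If it is (T2), the two labels are the same subset of $\omega$. If it is (T3), the same formula $\phi$ is used. Suppose that $\zeta\in D$ and $r_\zeta\in r_{\pi(\eta)}$. The least position which satisfies $\phi$ in $S_{\pi(\eta)}$ and has label $r_\zeta$ then belongs to $D$. Hence
\[
c(r_{\pi(\eta)})=\{c(r_{\pi(\xi)}):\xi<\eta,\ S_\eta\models\phi(\xi)\}=r_\eta.
\]

\medskip\noindent
{\bf Step 3.} {\it Codes.} Let $t\in C\cap H$. If $t$ is an integer, use the tower whose positions are the integers. Otherwise $t=r_\alpha$ with $\omega\le\alpha<\beta$. By Step 2, every element of $S_{\bar\alpha}$ is definable in it, and ${\rm Th}(S_{\bar\alpha})={\rm Th}(S_\alpha)$. By ($*$), $r_{\bar\alpha}=t$. So $S_{\bar\alpha+1}$ is a well-ordered tower with $t$ as a label, and all its elements are definable in it. Such a structure has a code computable from its theory. That theory is $r_{\bar\alpha+1}\in H$, so the code belongs to $H$.
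\end{proof}

We now compare two towers, which need not be well-ordered. We identify towers with their codes. A position $i$ of $a$ is \emph{matched} in $a'$ if, for some position $i'$ of $a'$, there is a label-preserving order isomorphism between $\{j:j\le i\}$ and $\{j':j'\le i'\}$. Put
\[
s(a,a')=\begin{cases}2,&\text{if every position of $a$ is matched in $a'$;}\\1,&\text{if $a$ has a first unmatched position;}\\0,&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:compare}
The set of codes of towers, the relation ``$t$ is a label of $a$'' on $C\times C$, and the function $s$ are Borel. Their definitions are absolute for $H$ and define Borel objects in $H$. Moreover, $s(a,a')$ and $s(a',a)$ are never both equal to $1$.
\end{lemma}

\begin{proof}
Given arbitrary relations $<$ and $E$ on $\omega$, we try to read off labels by $r_i=\{r_j:j\mathrel{E}i\}$. The statement $r_i=n$ is defined by recursion on $n$: the $E$-predecessors of $i$ have exactly the labels $0,\dots,n-1$. This defines membership and equality in $R_0$. Next, $r_i\in R_{k+1}$ means that all $E$-predecessors of $i$ have labels in $R_k$. Two such positions, of the same or of different codes, have equal labels if their $E$-predecessors have the same labels. Each step uses only quantifiers over $\omega$, and the same is true of the recursion defining satisfaction in $S_i$.

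To be a code of a tower means that $<$ is a linear order, every position has a label in some $R_k$, $E$ agrees with membership of labels, and (T1)--(T3) hold. This, and the statement that $t$ is a label, are expressed from the preceding relations by quantifiers over $\omega$.

For a position $i$, let $i_0\le i$ be the first position or the limit position from which $i$ is reached in finitely many steps, say $n$. Call $(r_{i_0},n)$ the \emph{tag} of $i$. By (T3), distinct positions of a tower have distinct tags. A label-preserving isomorphism of initial segments preserves tags. So the only candidate for such an isomorphism is the relation of having equal tags, and $s$ too is expressed by quantifiers over $\omega$. Definitions built in this way yield Borel sets, provably in ZC, and they are absolute for transitive models of ZC.

Finally, the matched positions of $a$ and of $a'$ form isomorphic initial segments, which contain the first $\omega$ positions. Suppose that both towers have first unmatched positions $i$ and $i'$. The labelled orders below $i$ and $i'$ are isomorphic, so (T2) and (T3) give these positions the same label. Then they are matched, a contradiction.
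\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Z}]
Call $(t,a)\in C\times C$ \emph{valid} if $a$ codes a tower having $t$ as a label. If $(t,a)$ and $(t',a')$ are both valid, let $b((t,a),(t',a'))$ be the sign of $s(a,a')-s(a',a)$. Let it be $1$ if only the first pair is valid, $-1$ if only the second is, and $0$ if neither is. By Lemma \ref{lem:compare}, this defines an antisymmetric Borel function in $H$, and the definition is absolute.

Let $t\in C\cap H$, and let $a_t\in H$ be the code given by Lemma \ref{lem:model}. Let $N_t$ be the set of labels of $a_t$ that belong to $C$. It is enumerated from $a_t$, so it is countable in $H$. Take any $(t',a')$ with $t'\notin N_t$. If this pair is not valid, then $b((t,a_t),(t',a'))=1$. If it is valid, then a position of $a'$ with label $t'$ is unmatched, so $s(a',a_t)\le1$. Since $a_t$ is well-ordered, $s(a_t,a')\ge1$. These two numbers are not both $1$, so again $b((t,a_t),(t',a'))=1$. Thus (Z) holds in $H$.

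For the last assertion we argue in ZC from (Z). Let $T=C$ with the completed coin-tossing measure $\mu$, and let $X(t)=\mathscr M(C)$ as in Remark \ref{rem:mixed}. Each player meets a random opponent:
\[
u(t,y,x)=\int\!\!\int\!\!\int b\big((t,a),(t',a')\big)\,y(da)\,x(t')(da')\,\mu(dt').
\]
This function is measurable and affine in $y$, and $|u|\le1$. Since $\mu(N_t)=0$, we have $u(t,\delta_{a_t},x)=1$ for every $x$. So every player is payoff secure. By antisymmetry and Fubini's theorem, $U(x)=0$ for every $x$. Hence the hypotheses of Corollary \ref{cor:reny} hold, and its elementary proof shows that the game is better-reply secure. But in a Nash equilibrium almost every player would receive $1$, whereas $U=0$. So Theorem \ref{thm:reny} and Corollary \ref{cor:reny} fail.

Likewise, $\Psi(t,x)=\{y\in X(t):u(t,y,x)=1\}$ has a measurable graph and convex values, and each $\Psi(t,\cdot)$ has a constant selection. It has no fixed point, so Theorem \ref{thm:fixed} fails. Finally, Theorem \ref{thm:safe} fails for $A=C$ and
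\[
B=\Big\{(t,a,f):\int b\big((t,a),(t',f(t'))\big)\,d\mu(t')=1\Big\},
\]
since $a_t$ is safe for $t$, while the integral at $a=f(t)$ has mean zero for every measurable $f$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Balder} E. J. Balder, Generalized equilibrium results for games with incomplete information, \emph{Math. Oper. Res.} 13 (1988), 265--276.

\bibitem{BM} P. Barelli and I. Meneghel, A note on the equilibrium existence problem in discontinuous games, \emph{Econometrica} 81 (2013), 813--824.

\bibitem{BY} A. Bhowmik and N. C. Yannelis, Carath\'eodory-type selection and random fixed point theorems for discontinuous correspondences, arXiv:2508.18997 (2025).

\bibitem{CM} O. Carbonell-Nicolau and R. P. McLean, On the existence of Nash equilibrium in Bayesian games, \emph{Math. Oper. Res.} 43 (2018), 100--129.

\bibitem{Carmona} G. Carmona, Understanding some recent existence results for discontinuous games, \emph{Econom. Theory} 48 (2011), 31--45.

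\bibitem{CP} G. Carmona and K. Podczeck, Existence of Nash equilibrium in games with a measure space of players and discontinuous payoff functions, \emph{J. Econom. Theory} 152 (2014), 130--178.

\bibitem{DRS} J. Diestel, W. M. Ruess and W. Schachermayer, On weak compactness in $L^1(\mu,X)$, \emph{Proc. Amer. Math. Soc.} 118 (1993), 447--453.

\bibitem{FN} J. E. Fenstad and D. Normann, On absolutely measurable sets, \emph{Fund. Math.} 81 (1974), 91--98.

\bibitem{Friedman} H. M. Friedman, Higher set theory and mathematical practice, \emph{Ann. Math. Logic} 2 (1971), 325--357.

\bibitem{HY} W. He and N. C. Yannelis, Equilibria with discontinuous preferences: new fixed point theorems, \emph{J. Math. Anal. Appl.} 450 (2017), 1421--1433.

\bibitem{Jech} T. Jech, \emph{Set Theory}, third edition, Springer, 2003.

\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

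\bibitem{KPY} T. Kim, K. Prikry and N. C. Yannelis, Carath\'eodory-type selections and random fixed point theorems, \emph{J. Math. Anal. Appl.} 122 (1987), 393--407.

\bibitem{Martin} D. A. Martin, Borel determinacy, \emph{Ann. of Math.} 102 (1975), 363--371.

\bibitem{MMT} A. McLennan, P. K. Monteiro and R. Tourky, Games with discontinuous payoffs: a strengthening of Reny's existence theorem, \emph{Econometrica} 79 (2011), 1643--1664.

\bibitem{Michael} E. Michael, Continuous selections I, \emph{Ann. of Math.} 63 (1956), 361--382.

\bibitem{MP} P. K. Monteiro and F. H. Page, Uniform payoff security and Nash equilibrium in compact games, \emph{J. Econom. Theory} 134 (2007), 566--575.

\bibitem{PS} K. Prikry and W. D. Sudderth, Measurability of the value of a parametrized game, \emph{Internat. J. Game Theory} 45 (2016), 675--683.

\bibitem{RS} J. Reimann and T. A. Slaman, Effective randomness for continuous measures, \emph{J. Amer. Math. Soc.} 35 (2022), 467--512.

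\bibitem{Reny} P. J. Reny, On the existence of pure and mixed strategy Nash equilibria in discontinuous games, \emph{Econometrica} 67 (1999), 1029--1056.

\bibitem{Solovay} R. M. Solovay, A model of set-theory in which every set of reals is Lebesgue measurable, \emph{Ann. of Math.} 92 (1970), 1--56.

\bibitem{Yannelis} N. C. Yannelis, Equilibria in noncooperative models of competition, \emph{J. Econom. Theory} 41 (1987), 96--111.

\bibitem{Zoble} S. Zoble, Hierarchies of beliefs and measurable uniformizations, arXiv:2512.01862 (2025).

\end{thebibliography}

\end{document}
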